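# Asymptotically exact data requirements for certifying one-step learning MPC of constrained linear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—One-step learning Model Predictive Control (MPC) builds its terminal set and terminal cost as the convex hull of $N$ stored states and costs. A Bellman inequality at the stored states certifies its performance. We determine the smallest optimality gap that can be certified in this way, for fixed state dimension $n$ and $N\to\infty$. The system is linear, the constraints are compact and convex, and the convex stage cost is positive outside a polytopic target that can be held at no cost. The disturbance has a bounded, compactly supported density, and the target and the initial state are strictly feasible. We prove that the gap is $(\gamma_n\mathcal A^{1+2/n}+o(1))N^{-2/n}$. Here $\gamma_n$ depends only on $n$, and $\mathcal A$ is the affine surface area of the optimal value function weighted by the occupation density of the optimal closed loop. The value function may be nonsmooth, the optimal policy nonunique, and the constraints active. If $\mathcal A>0$, all asymptotically optimal data sets have the same explicit limiting distribution. Our data sets attaining the limit are constructed from the optimal value function, and their actual closed-loop loss is $o(N^{-2/n})$. An example shows that a fixed relative gap can require exponentially many states in $n$.

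**Index Terms**—Convex approximation, data complexity, learning, predictive control, stochastic optimal control.

## I. Introduction

This paper asks how much data a learning controller must store to certify a nearly optimal solution of

$$
\begin{aligned}
Q^\star(x_S)=\inf\ &\mathbb E\Big[\sum_{k=0}^\infty \ell(x_k,u_k)\Big]\\
\text{s.t. }\ &x_{k+1}=Ax_k+Bu_k+w_k,\quad x_0=x_S,\\
&x_k\in\mathcal X,\ u_k\in\mathcal U\quad\text{for all }k\text{ and all }w_0,w_1,\ldots\in\mathcal W.
\end{aligned}\tag{1}
$$

The infimum is over causal policies, $x_k\in\mathbb R^n$, and the disturbances are independent and identically distributed (i.i.d.). The state can be kept in a target set $\mathcal O$ at no cost.

Dynamic programming approximates (1) on a grid covering the state space [2]. Learning MPC instead interpolates between states that it has visited or explored. For deterministic systems, its optimality is studied in [3], [4]. Related inner approximations are used in explicit MPC [5] and stochastic programming [6].

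Joa and Borrelli [1] extend learning MPC to (1) with a one-step horizon. They show that the learned value approaches $Q^\star(x_S)$ up to a disturbance discretization error. Their assumptions include that the limiting closed loop stays in the relative interior of the learned safe set and terminates in finite time. They also observe that the work per episode is polynomial in $n$ and in the number $N$ of stored states, whereas a grid grows exponentially with $n$. The value of this comparison depends on two questions that remain open there: how large must $N$ be, and where should the states lie?

Complexity results for cutting-plane methods [7]–[9] bound iteration counts over problem classes, and they do not answer these questions for a given problem. Exact answers exist for approximating a *fixed* object. The best polytopal approximation of a $C^2$ convex body is governed by its affine surface area [10]–[12]. The same quantity governs random polytopes in arbitrary convex bodies [13], and dual quantization treats the squared Euclidean norm under a general weight [14]. The closest result in control is that of Gaubert, McEneaney and Qu [15], who obtain such asymptotics for max-plus approximations of a $C^2$ value function. Munos and Moore [16] refine grids using the influence of a state on the value at other states.

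Three features separate our question from these results. The function $Q^\star$ need not be smooth. The stored states must span a robustly invariant set. Finally, the weight of an interpolation error depends on the controller, and hence on the data being chosen. Table I summarizes the comparison.

**Table I. Comparison with earlier results**

| Work | Object | Main requirement | Result |
|---|---|---|---|
| [1] | Learned value for (1) | Interior limit, finite termination | Convergence, no rate |
| [7], [8] | Cutting-plane iterations | Lipschitz value functions | Worst-case bounds |
| [10]–[12], [15] | Fixed body or function | $C^2$ regularity | Exact leading constant |
| This paper | Certified gap for (1) | Bounded density, strict feasibility | Exact leading constant |

Let $\Delta(N)$ be the smallest gap certified by $N$ stored states. Let $\rho$ be the occupation density of the optimal closed loop outside $\mathcal O$. Under Assumptions 1–4 below, our contributions are the following.

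- We prove that
$$
\lim_{N\to\infty}N^{2/n}\Delta(N)=\gamma_n\Big(\int\big(\rho^{\,n}\det\nabla^2Q^\star\big)^{\frac1{n+2}}dx\Big)^{\frac{n+2}{n}},\tag{2}
$$
with the Hessian taken almost everywhere. Kinks of $Q^\star$ and the boundary of the feasible region contribute nothing at this order.
- We bound the gap from below for every limiting distribution of the stored states. If the integral in (2) is positive, its normalized integrand is the only optimal distribution. The bound applies to the data of [1], whatever the exploration rule.
- We construct data sets attaining (2) whose actual closed-loop loss is $o(N^{-2/n})$. The construction uses $Q^\star$ and exact expectations. We do not claim that a particular episodic rule finds it.
- We evaluate (2) in an example and prove an exponential lower bound there for all $N$ and $n$.

*Notation:* $\oplus$ is the Minkowski sum, $\mathbb B$ the closed Euclidean unit ball, $\#P$ the cardinality of $P$, and $t_+=\max\{t,0\}$. For a finite set $P=\{z_i\}$, *weights for $x$* are numbers $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_iz_i=x$. We write $I_Pf(x)$ for the minimum of $\sum_i\lambda_if(z_i)$ over these weights, with $I_Pf=\infty$ outside $\operatorname{conv}P$.

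## II. Problem Setup

### A. System Dynamics and Constraints

Assumptions 1–4 hold throughout.

**Assumption 1** (Bounded density). The $w_k$ are i.i.d. with a density $p\le\bar p$ that vanishes outside the compact set $\mathcal W$.

**Assumption 2** (Constraints and target). The sets $\mathcal X$ and $\mathcal U$ are compact and convex, and $\mathcal O$ is a nonempty polytope. There is a gain $K$ such that $A+BK$ has spectral radius less than one and
$$
(A+BK)\mathcal O\oplus\mathcal W\subseteq\mathcal O,\qquad \mathcal O\subset\operatorname{int}\mathcal X,\qquad K\mathcal O\subset\operatorname{int}\mathcal U.
$$

A set $S\subseteq\mathcal X$ is *robust control invariant* if every $x\in S$ admits $u\in\mathcal U$ with $(Ax+Bu)\oplus\mathcal W\subseteq S$. Unions, convex hulls and closures preserve this property. Hence there is a largest such set $\mathcal C$, and it is compact and convex. It need not be a polytope. Put
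$$
\mathcal Y=\{y:y\oplus\mathcal W\subseteq\mathcal C\},\qquad
\mathcal Z=\{(x,u)\in\mathcal C\times\mathcal U:Ax+Bu\in\mathcal Y\}.
$$
A policy is feasible for (1) exactly when it keeps $(x_k,u_k)$ in the compact convex set $\mathcal Z$.

### B. Optimal Control Problem

**Assumption 3** (Stage cost). The function $\ell$ is finite, convex and nonnegative on the whole state-input space. Moreover, $\ell(x,Kx)=0$ for $x\in\mathcal O$, and $\ell>0$ on $(\mathcal X\setminus\mathcal O)\times\mathcal U$.

**Assumption 4** (Initial state). $x_S\in\operatorname{int}\mathcal C$.

Assumption 4 does not prevent constraints from becoming active along optimal trajectories. Define
$$
G(y)=\mathbb E\,Q^\star(y+w),\qquad F(x,u)=\ell(x,u)+G(Ax+Bu).
$$
We use the following facts about lower semicontinuous models with nonnegative costs [17, Ch. 9]. The function $Q^\star$ is lower semicontinuous on $\mathcal C$ and is the limit of value iteration from zero. There is an optimal Borel stationary policy $\pi^\star$, and
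$$
Q^\star(x)=\min_{u:(x,u)\in\mathcal Z}F(x,u)=F(x,\pi^\star(x)).\tag{3}
$$
Value iteration preserves convexity, so $Q^\star$, $G$ and $F$ are convex. The zero set of $Q^\star$ is $\mathcal O$.

### C. Data Sets and the One-Step MPC

A *data set* $\mathcal D$ is a finite list of triples $(z_i,v_i,J_i)\in\mathcal X\times\mathcal U\times[0,\infty)$. Its safe set and terminal cost are
$$
\mathcal{SS}=\operatorname{conv}\{z_i\},\qquad
Q(x)=\min\Big\{\sum_i\lambda_iJ_i:\lambda\text{ are weights for }x\Big\}.\tag{4}
$$

**Definition 1.** A data set is *valid* if $x_S\in\mathcal{SS}$ and, for every $i$,
$$
(Az_i+Bv_i)\oplus\mathcal W\subseteq\mathcal{SS},\tag{5a}
$$
$$
J_i\ge\ell(z_i,v_i)+\mathbb E\,Q(Az_i+Bv_i+w).\tag{5b}
$$

The one-step MPC applies a Borel minimizer $\pi(x)$ of
$$
\min_{u\in\mathcal U}\ \ell(x,u)+\mathbb E\,Q(Ax+Bu+w)\quad\text{s.t. }(Ax+Bu)\oplus\mathcal W\subseteq\mathcal{SS}.\tag{6}
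$$
Suppose the data are valid and $\lambda$ solves (4). By convexity, $\sum_i\lambda_iv_i$ is feasible for (6) with objective at most $Q(x)$. Therefore $\mathcal{SS}\subseteq\mathcal C$ and
$$
Q(x)\ge\ell(x,\pi(x))+\mathbb E\,Q(Ax+B\pi(x)+w),\qquad x\in\mathcal{SS}.\tag{7}
$$
Iterating (7) shows that the closed-loop cost $Q^\pi$ satisfies $Q^\star\le Q^\pi\le Q$ on $\mathcal{SS}$. We define
$$
\operatorname{gap}(\mathcal D)=Q(x_S)-Q^\star(x_S),\qquad
\operatorname{loss}(\mathcal D)=\sup_\pi Q^\pi(x_S)-Q^\star(x_S),
$$
where $\pi$ ranges over Borel minimizers of (6). Then $\Delta(N)$ is the infimum of the gap over valid data sets with at most $N$ triples.

**Remark 1.** In [1], the expectation in (5b) is replaced by a finite sum that dominates it for convex $Q$. By [1, Props. 1, 3 and 5], the data generated there are valid after every episode. Our lower bounds therefore hold for every disturbance discretization used in that scheme.

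## III. Approach

### A. Solution Approach

The proof of (2) has to overcome three difficulties.

- (C1) Interpolation errors accumulate over an infinite horizon, and a polytope close to $\mathcal C$ need not be invariant.
- (C2) The states at which these errors are charged depend on the data. They need not converge to an optimal trajectory.
- (C3) The function $Q^\star$ may have kinks and need not be Lipschitz up to $\partial\mathcal C$.

We treat (C1) in Section III-B, (C2) in Section III-C, and (C3) in Section IV.

### B. Invariance Margin and Time to the Target

We obtain a margin by mixing $\mathcal C$ with a small contractive set. Similar mixtures are used for backward reachable sets in [18]. Let $d=\operatorname{diam}\mathcal C$.

**Proposition 1** (Margin). There are $r>0$ and a compact convex set $\mathcal O'\subseteq\mathcal C$ with $\mathcal O\subset\operatorname{int}\mathcal O'$ such that the following holds. For $\theta\in(0,1]$ put $\mathcal C_\theta=(1-\theta)\mathcal C\oplus\theta\mathcal O'$. If
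$$
x=(1-\theta)z+\theta b,\qquad u=(1-\theta)\pi^\star(z)+\theta Kb,\qquad z\in\mathcal C,\ b\in\mathcal O',\tag{8}
$$
then $u\in\mathcal U$ and
$$
(Ax+Bu)\oplus\mathcal W\oplus\theta r\mathbb B\subseteq\mathcal C_\theta.\tag{9}
$$
Moreover, $Q^\star$ is bounded on $\mathcal C$.

*Proof.* Choose a centered ellipsoid $\mathcal E$ and $a<1$ with $(A+BK)\mathcal E\subseteq a\mathcal E$. Scale $\mathcal E$ so that $\mathcal O'=\mathcal O\oplus\mathcal E\subseteq\mathcal X$ and $K\mathcal O'\subseteq\mathcal U$. Choose $r$ with $r\mathbb B\subseteq(1-a)\mathcal E$. The successor of (8) is $(1-\theta)z^++\theta b^+$, where $z^+\in\mathcal C$ and $b^+\oplus r\mathbb B\subseteq\mathcal O'$. This gives (9).

Put $\theta'=\min\{1,(1+r/d)\theta\}$. The same successor equals
$$
(1-\theta')z^++\theta'\Big[b^++\frac{\theta'-\theta}{\theta'}(z^+-b^+)\Big]\in\mathcal C_{\theta'}.
$$
Thus, for fixed $\theta$, the set $\mathcal C_\theta$ can be steered into $\mathcal O'$ in a bounded number of steps.

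Choose $\theta$ with $\bar p\operatorname{vol}(\mathcal C\setminus\mathcal C_\theta)\le1/2$. Any feasible policy then enters $\mathcal C_\theta$ in at most two steps on average. From $\mathcal O'$, the feedback $K$ gives $x_k\in\mathcal O\oplus a^k\mathcal E$. Its stage costs are $O(a^k)$ because $\ell$ is locally Lipschitz. Concatenating these three policies bounds $Q^\star$. ∎

Since translations of $p$ are continuous in $L^1$, it follows that $G$ and $F$ are continuous on $\mathcal Y$ and $\mathcal Z$. Put $M=1+\max_{\mathcal Z}F$. For the pair (8), convexity gives
$$
F(x,u)\le Q^\star(z)+\theta F(b,Kb),\qquad F(b,Kb)=0\ \text{ if }b\in\mathcal O.\tag{10}
$$
Also, if $\theta\le1/2$ and $x\oplus2\theta d\,\mathbb B\subseteq\mathcal C$, then $x$ has the form (8) with any prescribed $b\in\mathcal O'$.

Fix $\varepsilon_0>0$ with $\bar p\operatorname{vol}\{0<Q^\star\le\varepsilon_0\}\le1/4$. As $Q^\star$ is continuous on $\operatorname{int}\mathcal C$, there is a compact neighborhood $\mathcal N\subset\operatorname{int}\mathcal C$ of $\mathcal O$ on which $Q^\star\le\varepsilon_0/8$. Fix $c_0>0$ with $\ell\ge c_0$ on $(\mathcal C\setminus\mathcal N)\times\mathcal U$.

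**Proposition 2** (Time outside the target). Let $x_{k+1}=A\hat z_k+B\hat v_k+w_k$, where $(\hat z_k,\hat v_k)\in\mathcal Z$ and $w_k$ is independent of $(x_k,\hat z_k,\hat v_k)$. Suppose that

- (a) $F(\hat z_k,\hat v_k)=0$ whenever $x_k\in\mathcal O$;
- (b) $F(\hat z_k,\hat v_k)\le\varepsilon_0/4$ whenever $\hat z_k\in\mathcal N$.

Put $s_k=\mathbb P(x_k\notin\mathcal O)$. Then $\mathcal O$ is almost surely absorbing, the density of $x_{k+1}$ is at most $\bar p s_k$ almost everywhere outside $\mathcal O$, and
$$
\sum_{k=0}^Ts_k\le2+\frac2{c_0}\sum_{k<T}\mathbb E\,\ell(\hat z_k,\hat v_k).\tag{11}
$$

*Proof.* If $G(y)=0$, then $y+w\in\mathcal O$ almost surely. Hence (a) gives the first two claims. Markov's inequality gives $\mathbb P(y+w\notin\mathcal O)\le1/4+G(y)/\varepsilon_0$ for $y\in\mathcal Y$. By (b),
$$
s_{k+1}\le \tfrac12s_k+\mathbb P(\hat z_k\notin\mathcal N)\le \tfrac12s_k+\mathbb E\,\ell(\hat z_k,\hat v_k)/c_0.
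$$
Summing over $k<T$ proves (11). ∎

Put $\tau=4+4M/c_0$ and $\bar\rho=\bar p\tau$. For $k\ge1$, let $\rho_k$ be the density of $x_k$ under $\pi^\star$ started at $x_S$. Proposition 2 with $\hat z_k=x_k$ gives
$$
\rho:=\mathbf 1_{\mathcal C\setminus\mathcal O}\sum_{k\ge1}\rho_k\le\bar\rho.
$$

By Alexandrov's theorem [19, Sec. 6.4], $Q^\star$ has a second-order Taylor expansion at almost every point of $\operatorname{int}\mathcal C$. Let $H(x)\succeq0$ be its Hessian there, and define
$$
\alpha(x)=\big(\rho(x)^n\det H(x)\big)^{\frac1{n+2}},\qquad \mathcal A=\int_{\mathcal C}\alpha(x)\,dx.\tag{12}
$$
Let $\mathcal R$ be the set where the expansion exists and $H\succ0$. No point of $\mathcal R$ is an endpoint of a nontrivial segment on which $Q^\star$ is affine. In particular, $\mathcal R\cap\mathcal O=\emptyset$, since $\mathcal O$ contains a translate of $\mathcal W$ and so has interior points.

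### C. The Interpolation Chain

As in [14], [16], we read interpolation weights as probabilities. Take finitely many pairs $(z_i,v_i)\in\mathcal X\times\mathcal U$ satisfying (5a), with $x_S\in\mathcal{SS}$. Let $\lambda(x)$ be a Borel choice of weights. At state $x_k$, the *interpolation chain* draws an index $i_k$ with probabilities $\lambda(x_k)$, pays $\ell_k=\ell(z_{i_k},v_{i_k})$, and moves to
$$
x_{k+1}=Az_{i_k}+Bv_{i_k}+w_k.\tag{13}
$$
This chain is a tool for the analysis and differs from the closed loop of (6). Define
$$
e(x)=\sum_i\lambda_i(x)F(z_i,v_i)-Q^\star(x),\qquad
\Gamma(x)=\sum_{k\ge0}\mathbb E[e(x_k)\mid x_0=x].
$$
By (3), $e\ge I_PQ^\star-Q^\star\ge0$ for $P=\{z_i\}$.

**Proposition 3** (The gap as accumulated interpolation error).

- (i) If $\mathcal D$ is valid and $\lambda$ solves (4), then $\Gamma(x_S)\le\operatorname{gap}(\mathcal D)$.
- (ii) If $\Gamma$ is bounded on $\mathcal{SS}$ for some $\lambda$, then there are costs $J_i$ that make the data valid with $Q\le Q^\star+\Gamma$.

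*Proof.* We have $\mathbb E[\ell_k+Q^\star(x_{k+1})\mid x_k]=Q^\star(x_k)+e(x_k)$. Therefore
$$
\sum_{k<T}\mathbb E\,\ell_k+\mathbb E\,Q^\star(x_T)=Q^\star(x_0)+\sum_{k<T}\mathbb E\,e(x_k).\tag{14}
$$
In case (i), (5b) and $Q\ge Q^\star$ bound the left side by $Q(x_0)$. Let $T\to\infty$.

In case (ii), let $V(x)$ be the expected total cost of the chain from $x$. By (14), $V\le Q^\star+\Gamma$. Set $J_i=\ell(z_i,v_i)+\mathbb E\,V(Az_i+Bv_i+w)$. Then $Q(x)\le\sum_i\lambda_i(x)J_i=V(x)$, which gives both (5b) and the bound. ∎

Where $Q^\star$ is affine, the chain can make long jumps at no cost. The next result shows that these jumps do not affect its limiting distribution on $\mathcal R$. The proof averages two processes with common disturbances, a device also used in [1, Sec. V-C].

**Proposition 4** (Convergence on the curved set). Consider interpolation chains started at $x_S$ with $\Gamma(x_S)\to0$. For every $k\ge1$, the density of $x_k$ converges to $\rho_k$ in $L^1(\mathcal R)$.

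*Proof.* Drive the optimal closed loop $(x_j^\star,u_j^\star)$ with the disturbances of the chain. Put $\bar x_j=(x_j+x_j^\star)/2$. Given the past, $(z_{i_j}+x_j^\star)/2$ has mean $\bar x_j$. At this state the input $(v_{i_j}+u_j^\star)/2$ is feasible and leads to $\bar x_{j+1}$. Jensen's inequality, (3) and convexity of $\ell$ give
$$
\mathbb E\,Q^\star(\bar x_j)\le\tfrac12\mathbb E\big[\ell_j+\ell(x_j^\star,u_j^\star)\big]+\mathbb E\,Q^\star(\bar x_{j+1}).
$$
Sum over $j<k$. Apply (14) to the chain, and the same identity with $e=0$ to the optimal closed loop. This yields
$$
\mathbb E\big[\tfrac12Q^\star(x_k)+\tfrac12Q^\star(x_k^\star)-Q^\star(\bar x_k)\big]\le\tfrac12\Gamma(x_S).
$$
Write $x_k=y+w_{k-1}$ and $x_k^\star=y^\star+w_{k-1}$. On $\mathcal Y\times\mathcal Y$ define the continuous nonnegative functions
$$
\mu(y,y')=\tfrac12G(y)+\tfrac12G(y')-G\Big(\frac{y+y'}2\Big),\qquad
\Phi(y,y')=\int_{\mathcal R}|p(x-y)-p(x-y')|\,dx.
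$$
The preceding inequality says that $\mathbb E\,\mu(y,y^\star)\le\Gamma(x_S)/2$.

Suppose $\mu(y,y')=0$ and $y\ne y'$. Then $Q^\star$ is almost surely affine on $[y+w,y'+w]$, so almost surely neither endpoint lies in $\mathcal R$. Hence $\Phi$ vanishes wherever $\mu$ does. By compactness, for each $\eta>0$ there is $C_\eta$ with $\Phi\le\eta+C_\eta\mu$. The $L^1(\mathcal R)$ distance between the two densities is therefore at most
$$
\mathbb E\,\Phi(y,y^\star)\le\eta+C_\eta\Gamma(x_S)/2.
$$
Since $\eta$ is arbitrary, the claim follows. ∎

**Remark 2.** The same proof applies with a second optimal policy in place of the chain. Thus $\rho$ restricted to $\mathcal R$, and hence $\alpha$ and $\mathcal A$, do not depend on the choice of optimal policy.

## IV. Approximating the Value Function Using Stored States

This section concerns interpolation under a fixed weight. We charge a price for each stored state, which makes the problem additive over regions.

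### A. Quadratic Functions

Let $q_H(x)=x^\top Hx/2$ and $q(x)=\|x\|^2/2$. For a full-dimensional parallelepiped $D$, put
$$
m(D)=\inf\Big\{\int_D(I_Pq-q)\,dx+\#P:\ P\text{ finite},\ \operatorname{conv}P=D\Big\}.
$$
Define
$$
\kappa_n=\inf_D\frac{m(D)}{\operatorname{vol}D},\qquad
\gamma_n=\frac n2\Big(\frac{2\kappa_n}{n+2}\Big)^{\frac{n+2}n}.\tag{15}
$$
Since $I_Pq-q\ge1/2$ outside $P\oplus\mathbb B$, we have $\kappa_n\ge\min\{1/2,1/\operatorname{vol}\mathbb B\}>0$.

**Remark 3.** Rescaling the cube shows that $2\gamma_n$ is the Delone triangulation number of [10]. Thus $\gamma_1=1/12$, $\gamma_2=1/(4\sqrt3)$, and $\gamma_n/n\to1/(4\pi e)$ [20]. The proofs do not use these values.

If $P$ contains the corners of an axis-parallel cube of side $L$, multilinear weights give
$$
I_Pq_H-q_H\le L^2\operatorname{tr}H/8\quad\text{on that cube}.\tag{16}
$$
For $H\succeq0$, a number $\omega\ge0$ and an integer $R\ge1$, define
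$$
m_R(H,\omega)=R^{-n}\inf\Big\{\omega\int_{[0,R]^n}(I_Pq_H-q_H)\,dx+\#P:\operatorname{conv}P=[0,R]^n\Big\}.
$$

**Proposition 5.** We have $\kappa_n(\omega^n\det H)^{1/(n+2)}\le m_R(H,\omega)\le2^n+\omega\operatorname{tr}H/8$. As $R\to\infty$, $m_R(H,\omega)$ converges to the lower bound.

*Proof.* The integer grid and (16) give the upper bound.

Fix parallelepipeds $D$ and $D'$, and tile space by translates of $D'$. The set $RD$ consists of whole tiles and $O(R^{n-1})$ cut tiles. A cut tile has bounded diameter and a bounded number of vertices, so storing its vertices has bounded cost. Hence
$$
\limsup_{R\to\infty}\frac{m(RD)}{\operatorname{vol}(RD)}\le\frac{m(D')}{\operatorname{vol}D'}.
$$
Taking the infimum over $D'$ shows that the limit exists and equals $\kappa_n$.

If $\omega\det H>0$, use the change of variables $S=tH^{1/2}$ with $t^{n+2}=\omega/\sqrt{\det H}$. It gives
$$
m_R(H,\omega)=R^{-n}m(S[0,R]^n),\qquad \det S=(\omega^n\det H)^{\frac1{n+2}}.
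$$
This proves the remaining claims in that case. Otherwise use $0\le m_R(H,\omega)\le m_R(H+\epsilon I,\omega+\epsilon)$ and let $\epsilon\to0$ after $R\to\infty$. ∎

### B. The Optimal Value Function

For a finite set $P\subset\mathcal C$, define the truncated interpolation error on $\mathcal C$ by
$$
g_P=\min\{I_PQ^\star,M\}-Q^\star.
$$
For a bounded measurable weight $\omega\ge0$ on $\mathcal C$, put $\alpha_\omega=(\omega^n\det H)^{1/(n+2)}$. Integrands are extended by zero outside their domains.

**Proposition 6** (Lower estimate). Let $D\subseteq\mathbb R^n$ be open. For any sequence $h\to0$ and any finite sets $P_h\subset\mathcal C$,
$$
\sup_{\Lambda>0}\ \liminf_{h\to0}\Big[\int_D\omega\min\{h^{-2}g_{P_h},\Lambda\}\,dx+h^n\#(P_h\cap D)\Big]\ge\kappa_n\int_D\alpha_\omega\,dx.\tag{17}
$$

*Proof.* See Appendix B. ∎

**Proposition 7** (Upper estimate). The integral of $\alpha_\omega$ is finite. For every $\eta>0$ there are $\Lambda<\infty$ and finite sets $P_h\subset\mathcal C$, defined for all small $h>0$, such that
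$$
\limsup_{h\to0}\Big[h^{-2}\int\omega g_{P_h}\,dx+h^n\#P_h\Big]\le\kappa_n\int\alpha_\omega\,dx+\eta,\tag{18a}
$$
$$
\limsup_{h\to0}\int(h^{-2}g_{P_h}-\Lambda)_+\,dx\le\eta.\tag{18b}
$$

*Proof.* See Appendix C. ∎

In particular, $\mathcal A<\infty$. The truncations in (17) and (18b) allow us to replace the fixed weight by one that depends on the data.

## V. Controller Properties

### A. Necessary Data

**Theorem 1.** Let Assumptions 1–4 hold. Along a sequence $N\to\infty$, let $\mathcal D_N$ be valid data sets with at most $N$ triples. Suppose that $N^{-1}\sum_i\delta_{z_i}$ converges weakly to $\nu$, and let $\nu_a$ be the density of the absolutely continuous part of $\nu$. Then
$$
\liminf_{N\to\infty}N^{2/n}\operatorname{gap}(\mathcal D_N)
\ge\gamma_n\int_{\{\alpha>0\}}\frac{\rho\,(\det H)^{1/n}}{\nu_a^{2/n}}\,dx
\ge\gamma_n\mathcal A^{\frac{n+2}n}.\tag{19}
$$
If $\mathcal A>0$, the second inequality is an equality only for $\nu=\alpha\,dx/\mathcal A$.

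*Proof.* Pass to a subsequence attaining the lower limit, which we may assume is finite. The gaps then tend to zero. Let $P_N$ be the set of stored states. Let $\rho^N$ be the sum over $k\ge1$ of the densities of the chain in Proposition 3(i). That proposition gives
$$
\operatorname{gap}(\mathcal D_N)\ge\Gamma(x_S)\ge\int\rho^Ng_{P_N}\,dx.
$$

Fix an open cube $D$ with $\nu(\partial D)=0$ and a number $\beta>0$. Put $h=(\beta/N)^{1/n}$ and $\omega_T=\mathbf 1_{\mathcal R}\sum_{k=1}^T\rho_k$. For fixed $T$ and $\Lambda$, Proposition 4 gives
$$
h^{-2}\int_D\rho^Ng_{P_N}\,dx\ge\int_D\omega_T\min\{h^{-2}g_{P_N},\Lambda\}\,dx-o(1).
$$
Also $\limsup h^n\#(P_N\cap D)\le\beta\nu(D)$. Apply Proposition 6 and let $T\to\infty$ to obtain
$$
\liminf N^{2/n}\int_D\rho^Ng_{P_N}\,dx\ge\beta^{2/n}\Big(\kappa_n\int_D\alpha\,dx-\beta\nu(D)\Big).
$$
If $\int_D\alpha\,dx>0$, the supremum of the right side over $\beta$ is
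$$
\gamma_n\Big(\int_D\alpha\,dx\Big)^{\frac{n+2}n}\nu(D)^{-2/n},
$$
understood as $\infty$ when $\nu(D)=0$.

Sum this estimate over the cubes of a grid whose faces are $\nu$-null, and let the mesh tend to zero. The cube averages of $\alpha$ and $\nu$ converge almost everywhere to $\alpha$ and $\nu_a$. Since $\alpha^{(n+2)/n}=\rho(\det H)^{1/n}$, Fatou's lemma proves the first inequality in (19).

If the integral in (19) is finite, Hölder's inequality gives
$$
\mathcal A\le\Big(\int_{\{\alpha>0\}}\alpha^{\frac{n+2}n}\nu_a^{-2/n}\,dx\Big)^{\frac n{n+2}}\Big(\int_{\{\alpha>0\}}\nu_a\,dx\Big)^{\frac2{n+2}}.
$$
The last integral is at most one, which proves the second inequality. For $\mathcal A>0$, equality forces that integral to be one and $\nu_a$ to be proportional to $\alpha$. ∎

### B. Feasibility and Convergence

We now turn the sets of Proposition 7 into valid data.

**Proposition 8.** There is $C<\infty$ with the following property. For every $\eta>0$ and all small $h$, there is a valid data set $\mathcal D_h$ with $N_h$ triples such that
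$$
\begin{aligned}
\limsup_{h\to0}\big[h^{-2}\operatorname{gap}(\mathcal D_h)+h^nN_h\big]&\le\kappa_n\mathcal A+C\eta,\\
\limsup_{h\to0}h^{-2}\operatorname{loss}(\mathcal D_h)&\le C\eta.
\end{aligned}\tag{20}
$$

*Proof.* Apply Proposition 7 with $\omega=\rho$ on $\mathcal R$ and $\omega=\bar\rho$ elsewhere. Then $\alpha_\omega=\alpha$ almost everywhere. Put $\theta=h^{2+1/n}$ and fix $b_0\in\mathcal O$.

*1) States and inputs.* By (F2) in Appendix A, there is a polytope $S$ with $S\subseteq\mathcal C_\theta\subseteq S\oplus\theta r\mathbb B$ and with $O(\theta^{-(n-1)/2})=o(h^{-n})$ vertices. We store four groups of states:

- the points $(1-\theta)z+\theta b_0$ for $z\in P_h$;
- the point $x_S$, written in the form (8) with $b=b_0$;
- the vertices of $S$, each written in the form (8);
- the vertices of $\mathcal O$.

The first three groups receive the inputs (8), and the last receives the feedback $K$. Thus $h^nN_h\le h^n\#P_h+o(1)$.

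If $x\oplus\theta r\mathbb B\subseteq\mathcal C_\theta$, comparing support functions shows that $x\in S$. Hence (9) and invariance of $\mathcal O$ give (5a). The observation after (10) also gives
$$
x\oplus(2d+r)\theta\,\mathbb B\subseteq\mathcal C\quad\Longrightarrow\quad x\in\mathcal{SS}.\tag{21}
$$

*2) Interpolation error.* Choose Borel weights $\lambda(x)$ minimizing $\sum_i\lambda_iF(z_i,v_i)$. Then $e=0$ on $\mathcal O$ and $Q^\star+e\le M$ on $\mathcal{SS}$. By (10) and local Lipschitz continuity of $Q^\star$, we have $e(x_S)=O(\theta)$.

Let $\mathcal K=\{(x,t):I_{P_h}Q^\star(x)\le t\le M\}$. Let $\mathcal K'$ be its image under $(x,t)\mapsto((1-\theta)x+\theta b_0,t)$. By (10), $\mathcal K'$ lies in the epigraph of $Q^\star+e$. Every point of $\mathcal K$ is within $\theta d$ of the convex set $\mathcal K'$, which lies in a fixed bounded region. Steiner's formula therefore gives $\operatorname{vol}(\mathcal K\setminus\mathcal K')=O(\theta)$. If $\zeta(x)$ is the length of the fiber of $\mathcal K\setminus\mathcal K'$ over $x$, then
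$$
e\le g_{P_h}+\zeta\ \text{ on }\mathcal{SS},\qquad \int\zeta\,dx=o(h^2).\tag{22}
$$
With (18b), this gives $\|e\|_1=O(h^2)$.

*3) Stored costs.* The chain satisfies condition (a) of Proposition 2 because $Q^\star+e=0$ on $\mathcal O$. It satisfies (b) for small $h$ by (10), since $\|z-x\|\le\theta d$ in (8) and $Q^\star$ is uniformly continuous near $\mathcal N$. From any initial state, (14) and the density bound give
$$
\sum_{k<T}\mathbb E\,\ell_k\le M+\bar p\|e\|_1\sum_{k\le T}s_k.
$$
Once $\bar p\|e\|_1\le c_0/4$, substitution in (11) yields $\sum_ks_k\le\tau$. Consequently
$$
\Gamma\le e+\bar\rho\|e\|_1\ \text{ on }\mathcal{SS},\qquad \Gamma=0\ \text{ on }\mathcal O.\tag{23}
$$
Proposition 3(ii) now provides valid data with $Q\le Q^\star+\Gamma$.

Let $\rho^h\le\bar\rho$ be the occupation density outside $\mathcal O$, over times $k\ge1$, of the chain from $x_S$. The sequence $s_k$ is nonincreasing, so the Markov property gives
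$$
\sum_{k\ge T}s_k\le\tau s_T\le\tau^2/(T+1).
$$
This bound is uniform in $h$, and $\Gamma(x_S)\to0$ by (23). Proposition 4 therefore implies $\rho^h\to\rho$ in $L^1(\mathcal R)$. Hence $\int(\rho^h-\omega)_+\,dx\to0$. By (22),
$$
h^{-2}\Gamma(x_S)\le h^{-2}\int\omega g_{P_h}\,dx+\Lambda\int(\rho^h-\omega)_+\,dx+\bar\rho\int(h^{-2}g_{P_h}-\Lambda)_+\,dx+o(1).
$$
The first line of (20) follows from (18a) and (18b).

*4) Closed-loop loss.* Let $\pi_h$ be any Borel minimizer of (6), and put
$$
\chi_h(x)=F(x,\pi_h(x))-Q^\star(x),\qquad \psi_h(y)=\mathbb E\,(Q-Q^\star)(y+w).
$$
By (7), $0\le\chi_h\le Q-Q^\star$. By (18b), (22) and (23), there is $\Lambda'$ with
$$
\limsup_{h\to0}\int_{\mathcal{SS}}\big(h^{-2}(Q-Q^\star)-\Lambda'\big)_+\,dx\le\eta.\tag{24}
$$
In particular, $\int_{\mathcal{SS}}(Q-Q^\star)\,dx\to0$. A convex function at the center of a ball is at most its average over the ball. With (21), this shows that $Q\to Q^\star$ locally uniformly on $\operatorname{int}\mathcal C$.

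For small $h$, Proposition 2 thus applies to the closed loop of $\pi_h$, whose total cost from $x_S$ is at most $M$. Its occupation density outside $\mathcal O$ is at most $\bar\rho$. Since $\chi_h=0$ on $\mathcal O$, telescoping as in (14) gives
$$
Q^{\pi_h}(x_S)-Q^\star(x_S)\le\chi_h(x_S)+\bar\rho\int_{\mathcal{SS}}\chi_h\,dx.\tag{25}
$$

Fix $x\in\operatorname{int}\mathcal C$ and a subsequence along which $\pi_h(x)\to u^\star$. Since $\chi_h(x)\to0$, the input $u^\star$ attains the minimum in (3). By (9), applied with a fixed mixing weight, some $u^\circ\in\mathcal U$ sends $x$ into a compact subset of $\operatorname{int}\mathcal C$. By (21), for a large constant $C_x$ and small $h$, the input
$$
u_h=(1-C_x\theta)u^\star+C_x\theta u^\circ
$$
is feasible for (6). It satisfies $F(x,u_h)\le Q^\star(x)+C_x\theta M$. Optimality of $\pi_h(x)$ gives
$$
\chi_h(x)\le C_x\theta M+\psi_h(Ax+Bu_h)-\psi_h(Ax+B\pi_h(x)).
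$$

The two arguments of $\psi_h$ have the same limit. Split $h^{-2}(Q-Q^\star)$ at the level $\Lambda'$. The bounded part contributes $o(1)$ to $h^{-2}\chi_h(x)$, by continuity of translations of $p$ in $L^1$. By (24), the remainder contributes at most $\bar p\eta+o(1)$. Hence $\limsup h^{-2}\chi_h(x)\le\bar p\eta$ at every interior point, including $x_S$.

The reverse Fatou lemma for $\min\{h^{-2}\chi_h,\Lambda'\}$, together with (24), now gives
$$
\limsup_{h\to0}h^{-2}\int_{\mathcal{SS}}\chi_h\,dx\le(\bar p\operatorname{vol}\mathcal C+1)\eta.
$$
The minimizers $\pi_h$ were arbitrary, so (25) proves the second line of (20). ∎

### C. Optimality

**Theorem 2.** Let Assumptions 1–4 hold. Then $\mathcal A<\infty$ and
$$
\lim_{N\to\infty}N^{2/n}\Delta(N)=\gamma_n\mathcal A^{\frac{n+2}n}.
$$
There are valid data sets with at most $N$ triples that attain this limit and have loss $o(N^{-2/n})$. If $\mathcal A>0$, every sequence of valid data sets attaining the limit satisfies
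$$
\frac1N\sum_i\delta_{z_i}\ \longrightarrow\ \frac{\alpha(x)}{\mathcal A}\,dx\quad\text{weakly}.
$$

*Proof.* Measures of mass at most one on $\mathcal C$ form a weakly compact set. Theorem 1 therefore gives both the lower bound and the statement on the limiting distribution.

For the upper bound, let $\eta$ tend to zero slowly enough with $h$ in Proposition 8. We obtain valid data with
$$
h^{-2}\operatorname{gap}(\mathcal D_h)+h^nN_h\le\kappa_n\mathcal A+o(1),\qquad \operatorname{loss}(\mathcal D_h)=o(h^2).
$$
Put $\beta^\star=2\kappa_n\mathcal A/(n+2)$. We claim that $h^nN_h\to\beta^\star$. This is immediate if $\mathcal A=0$. Otherwise, the lower bound shows that every limit point $\beta$ is positive and satisfies
$$
\gamma_n\mathcal A^{\frac{n+2}n}\beta^{-2/n}+\beta\le\kappa_n\mathcal A.
$$
By (15), the left side has minimum $\kappa_n\mathcal A$, attained only at $\beta^\star$. The claim follows, and so $\limsup h^{-2}\operatorname{gap}(\mathcal D_h)\le n\beta^\star/2$.

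Given $\epsilon>0$ and $N$, choose $h$ by $h^nN=\beta^\star+\epsilon$. For large $N$ we have $N_h\le N$, and
$$
\limsup_{N\to\infty}N^{2/n}\operatorname{gap}(\mathcal D_h)\le\tfrac n2\beta^\star(\beta^\star+\epsilon)^{2/n}.
$$
As $\epsilon\to0$, the right side tends to $\gamma_n\mathcal A^{(n+2)/n}$. Letting $\epsilon$ decrease slowly with $N$ completes the proof. ∎

**Corollary 1** (Local and global data). Let Assumptions 1–4 hold and suppose $\mathcal A>0$.

- (i) As $\varepsilon\to0$, the least number of states that certifies a gap of at most $\varepsilon$ is asymptotic to $\mathcal A^{(n+2)/2}(\gamma_n/\varepsilon)^{n/2}$.
- (ii) Data that become uniformly distributed on a set of volume $V$ need asymptotically at least $V/\operatorname{vol}\{\alpha>0\}$ times as many states.
- (iii) Data with limiting density proportional to $\rho$ can attain the limit only if $\det H/\rho^2$ is constant almost everywhere on $\{\rho>0\}$.

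*Proof.* Part (i) inverts Theorem 2. For (ii), insert $\nu_a\le1/V$ in (19) and use
$$
\mathcal A^{\frac{n+2}n}\le\operatorname{vol}\{\alpha>0\}^{2/n}\int\alpha^{\frac{n+2}n}\,dx.
$$
For (iii), Theorem 2 requires $\alpha$ to be proportional to $\rho$. ∎

**Remark 4.** The simulations in [1] use $\ell(x,u)=\operatorname{dist}(x,\mathcal O)^2+\operatorname{dist}(u,K\mathcal O)^2$. By (3), $Q^\star-\operatorname{dist}(\cdot,\mathcal O)^2$ is then convex. Hence $H\succeq2I$ at almost every state whose nearest point in $\mathcal O$ is a vertex. Thus $\mathcal A>0$ as soon as the optimal closed loop visits such states with positive probability at some time $k\ge1$.

## VI. An Explicit Example

### A. Problem Setup

Take $A=B=I$, $K=-I$, $x_S=(2,\ldots,2)$ and $\ell(x,u)=\operatorname{dist}(x,\mathcal O)^2$, with
$$
\mathcal X=[-3,3]^n,\quad \mathcal U=[-1,1]^n,\quad \mathcal O=[-\tfrac12,\tfrac12]^n,\quad \mathcal W=[-\tfrac14,\tfrac14]^n.
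$$
Let $w$ be uniform on $\mathcal W$. Then $\mathcal C=\mathcal X$ and Assumptions 1–4 hold.

The problem separates by coordinates, and the scalar value function is even and convex. It is therefore optimal to move each coordinate as close to zero as $\mathcal U$ allows. On $[-5/4,5/4]^n$ this reaches $\mathcal O$ in one step, so $Q^\star=\ell$ there. Under this policy $x_1$ is uniform on $[3/4,5/4]^n$ and $x_2\in\mathcal O$. This gives $Q^\star(x_S)=121n/48$.

### B. Comparison with Uniformly Spread Data

On $[3/4,5/4]^n$ we have $\rho=2^n$ and $H=2I$, and $\rho=0$ elsewhere. Hence $\mathcal A=2^{-n/(n+2)}$ and
$$
\Delta(N)\sim\tfrac12\gamma_nN^{-2/n}.
$$
By Corollary 1(ii), data spread uniformly over $\mathcal X$ need asymptotically at least $12^n$ times as many states. Locality thus gives a saving that is exponential in $n$.

### C. A Bound for Every Data Size

Even optimally placed data remain exponentially large. Take any valid data set with at most $N$ triples, and let $x_1=x_S+\pi(x_S)+w$. Every coordinate of $x_1$ is at least $3/4$. By (3), (7) and $J_i\ge Q^\star(z_i)$,
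$$
\operatorname{gap}(\mathcal D)\ge\mathbb E\,(I_PQ^\star-Q^\star)(x_1).
$$
The function $Q^\star-\ell$ is convex. Let $\tilde z$ be the coordinatewise maximum of $z$ and $1/2$. A coordinatewise check gives
$$
\ell(z)-\ell(x_1)-\nabla\ell(x_1)^\top(z-x_1)\ge\|\tilde z-x_1\|^2.
$$
The gap is therefore at least $\mathbb E\min_i\|\tilde z_i-x_1\|^2$.

For $s>0$ we have $\mathbb P(\min_i\|\tilde z_i-x_1\|\le s)\le2^nNs^n\operatorname{vol}\mathbb B$. Integrating this bound and using $\operatorname{vol}\mathbb B\le(2\pi e/n)^{n/2}$ yields
$$
\Delta(N)\ge\frac{n^2}{8\pi e(n+2)}N^{-2/n}\ge\frac{Q^\star(x_S)}{520}N^{-2/n}\qquad\text{for all }n,N\ge1.
$$
In particular, certifying a relative gap of $10^{-4}$ requires more than $4^n$ stored states.

## VII. Conclusion

For linear systems with convex costs, compact convex constraints, a bounded disturbance density, and a strictly feasible target and initial state, we determined the leading asymptotics of the smallest gap that one-step learning MPC can certify. One integral, $\mathcal A$, gives both the number of states needed and, when it is positive, their distribution. In that case locality can reduce the constant by a large factor but cannot change the exponent $n/2$.

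The lower bounds concern the certificate (5). They do not bound the actual closed-loop loss, which can be of smaller order. Two questions remain open: the best rate for that loss, and an episodic rule that attains (2) without knowledge of $Q^\star$.

## Appendix

Throughout the Appendix, $f=Q^\star$.

### A. Polytopal Approximation

We use three classical results, none of which requires smoothness. In (F1) and (F2), $\mathcal K\subset\mathbb R^n$ is a convex body, $s\in(0,1)$, and $C$ depends only on $n$ and a bound on $\operatorname{diam}\mathcal K$.

- (F1) [21] There is a polytope $S$ with at most $Cs^{-(n-1)/2}$ facets and $\mathcal K\subseteq S\subseteq\mathcal K\oplus s\mathbb B$.
- (F2) [22] There is a polytope $S$ with at most $Cs^{-(n-1)/2}$ vertices and $S\subseteq\mathcal K\subseteq S\oplus s\mathbb B$.
- (F3) [23] For $j\ge1$, a convex body of volume $v$ in $\mathbb R^{n+1}$ contains $j$ points whose convex hull misses volume at most $c_nvj^{-2/n}$.

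Let $D\subseteq\mathcal C$ be compact and convex. Let $l\ge f$ be affine on $D$, and put $v=\int_D(l-f)\,dx$. Then, for every $h>0$, there is a finite set $P\subset D$ with
$$
h^{-2}\int_D\big(\min\{I_Pf,l\}-f\big)\,dx+h^n\#P\le C_nv^{\frac n{n+2}}.\tag{26}
$$
To see this, put $j=\lfloor v^{n/(n+2)}h^{-n}\rfloor$. If $j=0$, take $P=\emptyset$, since then $h^{-2}v\le v^{n/(n+2)}$. Otherwise apply (F3) to $\{(x,t):x\in D,\ f(x)\le t\le l(x)\}$ and project the $j$ points onto $D$. The integral in (26) is at most the missed volume.

### B. Proof of Proposition 6

Fix integers $L$ and $R$, with $R$ a multiple of $L$. Partition space into the half-open cubes of the grid $Rh\mathbb Z^n$, and let $C_h(x)$ be the cube containing $x$. If its closure lies in $D\cap\mathcal C$, put
$$
\varphi_h(x)=(Rh)^{-n}\Big[\int_{C_h(x)}\omega\min\{h^{-2}g_{P_h},\Lambda\}+h^n\#(P_h\cap C_h(x))\Big].
$$
Otherwise put $\varphi_h(x)=0$. The bracket in (17) is at least $\int\varphi_h\,dx$.

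Fix a Lebesgue point $x\in D\cap\mathcal R$ of $\omega$. Write $H=H(x)$ and $\Xi=L^2\operatorname{tr}H/8$, and suppose that $\Lambda>\Xi$. The rescaled functions
$$
f_h(\xi)=h^{-2}\big[f(x+h\xi)-f(x)-h\nabla f(x)^\top\xi\big]
$$
converge to $q_H$ uniformly on bounded sets. Let $P'$ be the set $P_h\cup(Lh\mathbb Z^n\cap\mathcal C)$ in these coordinates. Choose $\varrho$, independently of $R$, such that $\lambda_{\min}(H)\varrho^2/8>\Xi+2$.

We claim that, for small $h$ and every $\xi$ in the rescaled cube, optimal weights for $I_{P'}f_h(\xi)$ use only points at distance less than $\varrho$ from $\xi$. By linear programming duality, there is an affine function $l$ with $l\le f_h$ on $P'$ and equality at the points used. Then $l(\xi)=I_{P'}f_h(\xi)\ge f_h(\xi)$.

Suppose some point used is at distance at least $\varrho$. The convex set $\{f_h\le l\}$ then contains both $\xi$ and a point $\xi'$ at distance exactly $\varrho$. Take $h$ so small that $|f_h-q_H|\le1$ within distance $\varrho+L\sqrt n$ of the cube. At the midpoint of $\xi$ and $\xi'$,
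$$
q_H-l\le1-\lambda_{\min}(H)\varrho^2/8.
$$
By (16), some corner of the added grid cell containing this midpoint satisfies
$$
f_h-l\le2+\Xi-\lambda_{\min}(H)\varrho^2/8<0.
$$
This corner belongs to $P'$, a contradiction. The claim follows.

Now retain only the points of $P_h$ in the half-open cube and the $(R/L+1)^n$ added grid points in its closure. They are admissible in the definition of $m_R$. By (16), their rescaled interpolation error is at most $\Xi+o(1)$ throughout the cube. At distance more than $\varrho$ from its boundary, this error equals that of $P'$, so it is at most $\min\{h^{-2}g_{P_h},\Lambda\}$ there. The truncation at $M$ has no effect because $M-f\ge1$. The remaining strip has relative volume at most $2n\varrho/R$.

Using the Lebesgue point property and Proposition 5, we obtain
$$
\liminf_{h\to0}\varphi_h(x)\ge\Big[\kappa_n\alpha_\omega(x)-\Big(\frac1L+\frac1R\Big)^n-\frac{2n\varrho\,\Xi\,\omega(x)}R\Big]_+.
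$$
Integrate over these $x$. Apply Fatou's lemma successively as $h\to0$, $\Lambda\to\infty$, $R\to\infty$ and $L\to\infty$. This proves (17). ∎

### C. Proof of Proposition 7

Apply (26) with $D=\mathcal C$ and $l=M$. The resulting sets keep the bracket in (17) bounded uniformly in $\Lambda$. Hence $\int\alpha_\omega\,dx<\infty$.

We build $P_h$ as a union of sets serving three kinds of regions. Adding points can only decrease the interpolation error.

*1) Boundary layer.* Shrink the polytope given by (F1) for $\mathcal C$ toward an interior point $o$. For small $s$, this gives a polytope $\Pi\subset\operatorname{int}\mathcal C$ with $O(s^{-(n-1)/2})$ facets and $\operatorname{vol}(\mathcal C\setminus\Pi)=O(s)$. The cones from $o$ over its facets divide $\mathcal C\setminus\operatorname{int}\Pi$ into convex pieces $D_j$.

Apply (26) to each piece with $l=M$. By Hölder's inequality, the sum of the left sides is at most
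$$
C_n\sum_j(M\operatorname{vol}D_j)^{\frac n{n+2}}
=O\big(s^{-\frac{n-1}{n+2}}s^{\frac n{n+2}}\big)=O\big(s^{\frac1{n+2}}\big),
$$
uniformly in $h$. Fix $s$ so that this sum is at most $\eta':=\eta/(3(1+\|\omega\|_\infty))$.

*2) Cubes of large curvature.* Let $R\ge1$ be an integer and put $\delta=Rh$. Consider the closed cubes of the grid $\delta\mathbb Z^n$ that meet $\Pi$. For small $\delta$, all points used below lie in a fixed compact neighborhood of $\Pi$ on which $f$ is Lipschitz. With $e_j$ the coordinate vectors, define for a cube $C$ with center $c$
$$
t(C)=\delta^{-2}\sum_{j=1}^n\big[f(c+n\delta e_j)+f(c-n\delta e_j)-2f(c)\big].
$$
Let $l_C$ be an affine support of $f$ at $c$. Since $C\subseteq\operatorname{conv}\{c\pm n\delta e_j\}$, convexity gives
$$
0\le f-l_C\le t(C)\delta^2\quad\text{on }C.\tag{27}
$$

In each grid row parallel to $e_j$, the cubes meeting $\Pi$ are consecutive. The corresponding second differences telescope to at most $2n$ first differences, each of size $O(\delta)$. There are $O(\delta^{1-n})$ rows. Thus
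$$
\sum_Ct(C)\delta^n\le C_\Pi,
$$
where $C_\Pi$ does not depend on $R$ or $h$.

Let $T\ge1$. On every cube with $t(C)>T$, store the corners and the points given by (26) with $l=l_C+t(C)\delta^2$. The corners ensure $I_Pf\le l$ on $C$, and $v\le t(C)\delta^{n+2}$ by (27). The total of $h^{-2}\int_C(I_Pf-f)\,dx+h^n\#P$ over these cubes is at most
$$
(C_n+2^n)\sum_{t(C)>T}t(C)^{\frac n{n+2}}\delta^n\le(C_n+2^n)C_\Pi T^{-\frac2{n+2}}.
$$
Fix $T$, independently of $R$, so that this is at most $\eta'$.

*3) Remaining cubes.* On each cube with $t(C)\le T$, choose a finite set $P\subset C$ containing the corners that minimizes
$$
\delta^{-n}\Big[h^{-2}\int_C\omega(I_Pf-f)\,dx+h^n\#P\Big]
$$
to within $h$. Let $\varphi_h$ equal this value on each such cube and zero elsewhere. By (27),
$$
h^{-2}(I_Pf-f)\le R^2T=:\Lambda
$$
on these cubes. Comparison with the corners alone shows that $\varphi_h$ is bounded uniformly for small $h$.

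At almost every $x\in\Pi$, the function $f$ has a second-order expansion and $x$ is a Lebesgue point of $\omega$. There the cube containing $x$ satisfies $t(C)\to n^2\operatorname{tr}H(x)$. Placing a scaled copy of any fixed competitor for $m_R(H(x),\omega(x))$ in this cube gives
$$
\limsup_{h\to0}\varphi_h(x)\le m_R(H(x),\omega(x))\,\mathbf 1_{\{n^2\operatorname{tr}H(x)\le T\}}.
$$
At points outside $\Pi$, $\varphi_h$ is eventually zero. By the reverse Fatou lemma, $\limsup_{h\to0}\int\varphi_h\,dx$ is at most the integral of the right side over $\Pi$. By Proposition 5 and bounded convergence, we can fix $R$ so that this integral is at most $\kappa_n\int\alpha_\omega\,dx+\eta/3$.

Adding the three contributions proves (18a). The integrand in (18b) vanishes on the cubes of step 3, and its integral over the other regions is at most $2\eta'\le\eta$. ∎
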